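# A SHARP THRESHOLD FOR MAXIMUM LIKELIHOOD IN COMPOUND COMPACT GAUSSIAN SHIFT EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

We determine when the maximum likelihood plug-in rule is asymptotically optimal for the compound estimation, under squared error loss, of $n$ bounded Gaussian shifts in a Hilbert space.

The likelihood is maximized over all priors on a nonrandom compact subset $S_n$ of the parameter set, on which the isonormal process is continuous. The parameter sets lie in a fixed ball, and the $S_n$ are asymptotically dense in them and have diameters bounded away from zero. Let $w_n$ be the Gaussian width of $S_n$. Our main result is that the rule is asymptotically optimal *if and only if* $\log n-w_n\to\infty$. The same condition characterizes uniform $L_1$ consistency of the fitted mixture, the uniform law of large numbers for the log likelihood, and uniform empirical Bayes optimality.

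Maximum likelihood therefore needs $n\gg e^{w_n}$ components. We show that $n\gg w_n^2$ suffice when the component densities are clipped before mixing. On a ball of radius $M$ in $\mathbb R^d$, the two requirements are $n\gg e^{M\sqrt d}$ and $n\gg d$. On a Sobolev ellipsoid of smoothness $\beta<1/2$, the best choice of $S_n$ gives maximum likelihood a regret of exact order $(\log n)^{-4\beta/(1-2\beta)}$, while clipping gives a polynomial rate.

# CHAPTER 0
# INTRODUCTION

Section 1 poses the question. Section 2 describes earlier work and our answer, and Section 3 fixes the notation.

## 1. The component and the compound problem.

Let $H=\ell_2$. In the component problem one observes $X=\theta+\xi\sim P_\theta$, where $\theta\in H$ and $\xi$ has independent standard normal coordinates, and estimates $\theta$ under squared norm loss. For a prior $\omega$, let $P_\omega$, $\tau_\omega$ and $r(\omega)$ be the mixture, the Bayes rule and the minimum Bayes risk.

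In the compound problem of Robbins (1951), the $X_i\sim P_{\theta_i}$, $i\le n$, are independent, and the estimate $t_i$ of $\theta_i$ may use all of them. With $G$ the empirical distribution of $\underline\theta=(\theta_1,\dots,\theta_n)$, the *modified regret* is
$$D_n(\underline t,\underline\theta)=n^{-1}\sum_i E\|t_i-\theta_i\|^2-r(G).$$
A rule is *asymptotically optimal* (a.o.) on parameter sets $\Theta_n$ if the supremum of $D_n$ over $\Theta_n^n$ tends to zero.

Majumdar (1992) proved that on any fixed compact $\Theta$, each full support hyperprior yields an a.o. Bayes rule. In Remark 1 of his Chapter 2 he explains why he could not use the uniform law for the log likelihood due to Datta (1991). That law assumes that $\Theta$ is a GC set in the sense of Dudley (1967), that is, a set on which the isonormal process has a continuous version. Bayes rules turned out not to need the law. We ask exactly when it holds, and whether the rule that maximizes the likelihood can also do without it.

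## 2. Literature review and a summary.

Maximum likelihood (ML) estimation of a mixing distribution was studied by Kiefer and Wolfowitz (1956), and Lindsay (1983) developed its first order conditions. Majumdar, Gilliland and Hannan (1999) gave consistency bounds in compound experiments.

For normal means on the line, Jiang and Zhang (2009) proved that the plug-in rule is nearly optimal, and Chen and Wu (2026) sharpened the passage from Hellinger distance to regret. Ignatiadis and Kankanala (2026) showed that the rule is inadmissible and that Dirichlet process rules have comparable regret.

Saha and Guntuboyina (2020) and Soloff, Guntuboyina and Sen (2025) treat $\mathbb R^d$; see also Han, Shen and Wu (2026) on the structure of the estimator. These are the closest results known to us. The risk bounds of the first two papers contain a factor of at least $(\log n)^d/n$, so they are uninformative once $d\ge\log n/\log\log n$.

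Our main result, Theorem 4.2 of Chapter 1, is a necessary and sufficient condition in which the dimension plays no part. Among sets in a fixed ball whose diameters are bounded below, only the Gaussian width $w$ matters, and the transition occurs at $w=\log n+O(1)$. On balls this is at $d$ of order $(\log n)^2$.

The reason is that the parameter value best fitting a single observation has a likelihood ratio of order $e^w$ there. An atom of mass $1/n$ reserved for that observation starts to matter when $e^w$ reaches $n$. An atom shared by two observations gains only about $e^{w/\sqrt2}$. Biroli and Mézard (2024) describe a related domination by single terms for kernel density estimators.

Birgé and Massart (1993) showed that minimum contrast estimators can lose a power of $n$ on large classes, and sieves are the usual remedy. On rough ellipsoids we find that ML has at best a logarithmic rate, whichever nonrandom subset supports the fitted prior. We recover a polynomial rate by bounding the likelihood ratios, an idea familiar from Huber (1965) and Baraud, Birgé and Sart (2017). We do not treat unbounded parameter sets or ML with unrestricted support.

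Chapter 1 derives the compound results from the consistency and inconsistency statements proved in Chapter 2. Chapter 3 treats the empirical Bayes problem. The Appendix states the probability inequalities that we use.

## 3. Notational conventions.

$B$ is the closed ball of fixed radius $M$ about $0$ in $H$, and all parameters and priors live on $B$. The positive constants $c,C$ depend only on $M$ and on any displayed subscript, and may change from line to line. The number $\delta\in(0,1)$ is arbitrary, so we rename it freely.

We write $Pf$ for an integral, $[A]$ for an indicator and $m(\omega)$ for the mean of $\omega$. For two mixtures, $\|P_\omega-P_\pi\|$ is the $L_1$ distance, $K(\omega,\pi)$ is the Kullback–Leibler divergence, and $h(\omega,\pi)$ is the $L_2$ distance between the root densities. Thus $h^2\le K$ and $h^2\le\|P_\omega-P_\pi\|$.

$E$ is expectation under $\underline\theta$, and $E_\theta$ is expectation under $(\theta,\dots,\theta)$. Asymptotic statements also apply along subsequences of sample sizes. Numbering is local to each chapter.

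# CHAPTER 1
# THE COMPOUND ESTIMATION

Sections 1 and 2 introduce the width and the two likelihood rules. Section 3 bounds the distance between component Bayes rules. Section 4 proves the main result [Theorem 4.2] with the help of Chapter 2, and Section 5 applies it to balls and ellipsoids.

## 1. The Gaussian shift component.

The density of $P_\theta$ with respect to $\mu=P_0$ is $p_\theta=\exp(\langle\theta,\cdot\rangle-\|\theta\|^2/2)$. Put $p_\omega=\int p_\theta\,d\omega$, so that $\tau_\omega=\int\theta p_\theta\,d\omega/p_\omega$. Jensen's inequality gives
$$\mu(p_\omega^s)\le C_s\qquad(s\in\mathbb R).\tag{1.1}$$
Let $\rho(\omega,\pi)=P_\omega\|\tau_\omega-\tau_\pi\|^2$. Since $\tau_G$ is a conditional expectation,
$$n^{-1}\sum_iE\|\tau_\pi(X_i)-\theta_i\|^2=r(G)+\rho(G,\pi).\tag{1.2}$$

A *support set* is a nonrandom, nonempty, compact GC set $S\subset B$. Every finite dimensional compact subset of $B$ qualifies. We use the continuous version of the isonormal process on $S$ and define
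$$w=w(S)=E\sup_{\theta\in S}\langle\theta,\xi\rangle,\qquad \bar p=\sup_{\theta\in S}p_\theta .$$
The width $w$ is finite, nonnegative and translation invariant. Writing $X_i=\theta_i+\xi_i$, we have
$$|\log p_\theta(X_i)-\langle\theta,\xi_i\rangle|\le2M^2.\tag{1.3}$$
Gaussian concentration (Appendix, Section 1) therefore gives
$$E\big(e^{-w}\bar p(X_i)\big)^s\le C_s\qquad(s\in\mathbb R).\tag{1.4}$$

**Remark 1.1** (The Wills functional). By (1.4), $e^w$ is within constant factors of $W(S)=\mu(\bar p)$. This is the Wills functional, which for convex $S$ is the sum of the suitably normalized intrinsic volumes [Vitale (1996)]. Mourtada (2023) studies $\log W$ as the minimax regret of universal coding. Our criterion can be written $W(S_n)=o(n)$. //

## 2. Estimators induced by the likelihood.

Let $\Omega$ be the set of probabilities on $S$. Suprema over $\pi$ range over $\Omega$. Put
$$\Delta=e^w/n+n^{-1/2},\qquad\Gamma=(1+w)/\sqrt n .$$

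*2.1. The ML rule.*

The function $\pi\mapsto\sum_i\log p_\pi(X_i)$ is weakly continuous on the compact set $\Omega$. Let $\hat\omega$ be any measurable choice of maximizer, and put $\hat t_i=\tau_{\hat\omega}(X_i)$. Differentiating toward a point mass gives the usual condition
$$n^{-1}\sum_i p_\theta(X_i)/p_{\hat\omega}(X_i)\le1\qquad(\theta\in S).\tag{2.1}$$
The left side has $\hat\omega$-integral one, so equality holds $\hat\omega$-a.e. Keeping one term of (2.1) gives the first relation below, and integrating (2.1) against $\theta\,d\hat\omega$ gives the second:
$$p_{\hat\omega}(X_i)\ge\bar p(X_i)/n,\qquad m(\hat\omega)=n^{-1}\sum_i\hat t_i .\tag{2.2}$$

*2.2. The clipped rule.*

For $T\ge1$ let
$$p^T_\theta=(p_\theta\vee T^{-1})\wedge T,\qquad p^T_\pi=\int p^T_\theta\,d\pi,\qquad\tau^T_\pi=\int\theta\,p^T_\theta\,d\pi\Big/p^T_\pi .$$
Write $\psi(T)=\exp(-c\log^2T)$, with $c$ small enough for the bounds of Chapter 2. For $0<x\le1$ let $T(x)=\exp\{(\log 1/x)^{2/3}\}$. Then
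$$T(x)\le C_\delta x^{-\delta},\qquad\psi(T(x))\le Cx.\tag{2.3}$$
The *clipped rule* uses $T=T(\Gamma\wedge1)$. It takes a measurable maximizer $\check\omega\in\Omega$ of the concave function $\sum_i\log p^T_\pi(X_i)$ and sets $\check t_i=\tau^T_{\check\omega}(X_i)$.

The two rules will be studied through the processes
$$\Upsilon^T(\pi)=n^{-1}\sum_i\log p^T_\pi(X_i)-P_G\log p_\pi,$$
$$\Xi^T(\pi)=n^{-1}\sum_i\|\tau^T_\pi(X_i)-\theta_i\|^2-r(G)-\rho(G,\pi).$$
Their unclipped versions are denoted by $\Upsilon$ and $\Xi$.

## 3. A bound on the distance between two component Bayes rules.

The next lemma is a quantitative counterpart of Proposition 3.1 in Chapter 1 of Majumdar (1992). Lee and Ma (2026) give related dimension-free comparisons among divergences.

**Lemma 3.1.** For priors on $B$, $\rho(\omega,\pi)\le C_\delta\,h(\omega,\pi)^{2(1-\delta)}$. If $\pi$ is the image of $\omega$ under a map that moves points by at most $\epsilon$, then $\rho(\omega,\pi)\le C\epsilon^2$.

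**Proof.** Let $\sigma=\omega-\pi$ and
$$Q_a(\sigma)=\iint e^{a\langle\theta,\eta\rangle}d\sigma(\theta)\,d\sigma(\eta)=\sum_k\frac{a^k}{k!}\Big\|\int\theta^{\otimes k}d\sigma\Big\|^2 .$$
We have $\tau_\omega-\tau_\pi=\int(\theta-\tau_\pi)p_\theta\,d\sigma/p_\omega$. With $m=m(\omega)$, Jensen's inequality gives $1/p_\omega\le\exp(M^2/2-\langle m,\cdot\rangle)$. Hence
$$\begin{aligned}\rho(\omega,\pi)&\le C\mu\Big\{\Big(\Big\|\int\theta p_\theta\,d\sigma\Big\|^2+\Big(\int p_\theta\,d\sigma\Big)^2\Big)e^{-\langle m,\cdot\rangle}\Big\}\\&\le C\iint(1+\langle\theta,\eta\rangle)\;e^{\langle\theta,\eta\rangle}\;e^{-\langle m,\theta\rangle-\langle m,\eta\rangle}\,d\sigma\,d\sigma .\end{aligned}$$
Each of the three factors is a positive definite kernel dominated, in the positive definite order, by $Ce^{\langle\theta,\eta\rangle}$. For the last factor this is the Cauchy–Schwarz inequality in the reproducing kernel space of $e^{\langle\theta,\eta\rangle}$. Schur's product theorem now gives $\rho\le CQ_3(\sigma)$.

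The second assertion follows because $Q_3$ is convex and $\|\theta^{\otimes k}-\eta^{\otimes k}\|\le kM^{k-1}\|\theta-\eta\|$.

For the first, Hölder's inequality and (1.1) give
$$Q_1=\mu(p_\omega-p_\pi)^2\le\mu\big\{|\sqrt{p_\omega}-\sqrt{p_\pi}|^{2-2\delta}(\sqrt{p_\omega}+\sqrt{p_\pi})^{2+2\delta}\big\}\le C_\delta h^{2-2\delta}.$$
Hölder's inequality for the series gives $Q_3\le Q_1^{1-\delta}Q_{3^{1/\delta}}^{\delta}\le C_\delta Q_1^{1-\delta}$. //

## 4. Asymptotic optimality.

**Theorem 4.1.** Let $S$ be a support set, and let each $\theta_i\in B$ be within $\epsilon$ of $S$. Then
$$|D_n(\hat{\underline t},\underline\theta)|\le C_\delta(\epsilon^2+\Delta)^{1-\delta},\qquad|D_n(\check{\underline t},\underline\theta)|\le C_\delta(\epsilon^2+\Gamma)^{1-\delta}.$$

**Proof.** Both regrets are bounded by $4M^2$, so we may suppose that $\Delta\le1$ for the first bound and $\Gamma\le1$ for the second.

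Move each $\theta_i$ to a nearest point of $S$, obtaining $G'\in\Omega$. Joint convexity of the divergence gives $K(G,G')\le\epsilon^2/2$. The likelihood at $\hat\omega$ is at least that at $G'$, so
$$K(G,\hat\omega)\le\epsilon^2/2+2\sup_\pi|\Upsilon(\pi)|.\tag{4.1}$$
Also $D_n(\hat{\underline t},\underline\theta)=E\rho(G,\hat\omega)+E\,\Xi(\hat\omega)$. By Lemma 3.1 and Jensen's inequality,
$$|D_n(\hat{\underline t},\underline\theta)|\le C_\delta\{EK(G,\hat\omega)\}^{1-\delta}+E\sup_\pi|\Xi(\pi)|.\tag{4.2}$$
Proposition 1 of Chapter 2 now gives the first bound.

Inequalities (4.1) and (4.2) hold for the clipped rule with $\check\omega,\Upsilon^T,\Xi^T$. Lemma 2 of Chapter 2 and (2.3) then give the second bound. //

**Theorem 4.2** (Main Result). Let $S_n\subset\Theta_n\subset B$, where the $S_n$ are support sets satisfying
$$\liminf_n\operatorname{diam}S_n>0,\qquad\sup_{\theta\in\Theta_n}\operatorname{dist}(\theta,S_n)\to0 .$$
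For any measurable choice of the maximizers $\hat\omega$, the following are equivalent.

(a) $\log n-w(S_n)\to\infty$.

(b) $E\sup_\pi|\Upsilon(\pi)|\to0$, uniformly in $\underline\theta\in\Theta_n^n$.

(c) $E\|P_{\hat\omega}-P_G\|\to0$, uniformly in $\underline\theta\in\Theta_n^n$.

(d) The ML rule is a.o. on $\Theta_n$.

The clipped rule is a.o. on $\Theta_n$ whenever $w(S_n)=o(\sqrt n)$.

**Proof.** Condition (a) says that $\Delta\to0$. It implies (b) by Proposition 1 of Chapter 2 and (d) by Theorem 4.1. That theorem also gives the last assertion. By (4.1) and Pinsker's inequality, (b) implies (c).

By Theorem 1 of Chapter 2, (a) follows from
$$\sup_{\theta\in S_n}E_\theta\|m(\hat\omega)-\theta\|\to0.\tag{4.3}$$
It remains to derive (4.3) from each of (c) and (d).

For a unit vector $e$ we have $\langle e,m(\pi)-\theta\rangle=\mu\{\langle e,\cdot\rangle(p_\pi-p_\theta)\}$. By Cauchy–Schwarz this is at most $C\|P_\pi-P_\theta\|^{1/2}$. So (c) implies (4.3).

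At $\underline\theta=(\theta,\dots,\theta)$ we have $r(G)=0$, and (2.2) gives $E_\theta\|m(\hat\omega)-\theta\|^2\le D_n(\hat{\underline t},\underline\theta)$. So (d) implies (4.3). //

**Remark 4.1** (The diameter). Some lower bound is needed. If the diameter of $S_n=\Theta_n$ tends to zero, then (d) holds whatever the width. //

**Remark 4.2** (A fixed compact set). Let $\Theta$ be compact with at least two points. Call support sets $S_n\subset\Theta$ a *sieve* if they converge to $\Theta$ in Hausdorff distance. Recall that $\Theta$ is a GB set when the widths of its finite subsets are bounded. Then *the ML rule is a.o. for every sieve if and only if $\Theta$ is GB*. Indeed, GB makes (a) automatic. Without GB one can add to a $1/n$-net a finite set of width at least $\log n$.

Thus the dividing line is GB rather than GC. The compact set $\{0\}\cup\{e_j/\sqrt{\log j}:j\ge2\}$, with the $e_j$ orthonormal, is GB and not GC. //

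## 5. Balls and ellipsoids.

At a constant $\underline\theta$, the regret of any rule is at least the risk of $n^{-1}\sum t_i$ as an estimator of the common mean. Lower bounds for estimating one mean from $n$ observations therefore apply to the maximum regret.

**Corollary 5.1.** Let $S_n=\Theta_n=B\cap\mathbb R^{d_n}$. The ML rule is a.o. if and only if $\log n-M\sqrt{d_n}\to\infty$. The clipped rule is a.o. if $d_n=o(n)$, and otherwise no rule is.

**Proof.** Here $w=M\sqrt{d_n}+O(1)$, so Theorem 4.2 applies. The minimax risk for one mean in this ball is at least $c\min(1,d_n/n)$, by Assouad's lemma on an inscribed cube [Tsybakov (2009)]. //

Now let $\Theta=\{\theta:\sum_jj^{2\beta}\theta(j)^2\le1\}$ with $0<\beta<1/2$, and let constants depend on $\beta$. By Pinsker (1980), no rule has maximum regret of smaller order than $n^{-2\beta/(2\beta+1)}$.

**Theorem 5.1.** Taking the infimum over support sets $S\subset\Theta$ and choices of maximizer,
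$$\inf\ \sup_{\underline\theta\in\Theta^n}D_n(\hat{\underline t},\underline\theta)\asymp(\log n)^{-4\beta/(1-2\beta)}\qquad(n\to\infty).$$
For a suitable $S\subset\Theta$, the clipped rule has maximum regret at most $C_\delta n^{-2\beta/(2\beta+1)+\delta}$.

**Proof.** Let $\Pi$ be the projection on the first $d$ coordinates. The set $S=\Pi\Theta\subset\Theta$ has
$$w\le\Big(\sum_{j\le d}j^{-2\beta}\Big)^{1/2}\le Cd^{1/2-\beta},$$
and $\Pi$ moves points of $\Theta$ by at most $d^{-\beta}$. Theorem 4.1 with $d=\lceil n^{1/(2\beta+1)}\rceil$ gives the assertion about clipping.

For the ML upper bound, choose $d\asymp(\log n)^{2/(1-2\beta)}$ so that $w\le\frac12\log n$, and choose a maximizer depending only on the first $d$ coordinates. Let $G'$ be the image of $G$ under $\Pi$. Replacing $\underline\theta$ by $\Pi\underline\theta$ lowers the risks of $\hat{\underline t}$ and of $(\tau_{G'}(X_i))_i$ by the same amount, $n^{-1}\sum\|\theta_i-\Pi\theta_i\|^2$. By (1.2), Theorem 4.1 and Lemma 3.1,
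$$D_n(\hat{\underline t},\underline\theta)=D_n(\hat{\underline t},\Pi\underline\theta)+\rho(G,G')\le Cn^{-1/4}+Cd^{-2\beta}.$$

For the lower bound, suppose that along a subsequence some $S_n$ give maximum regret $\epsilon_n^2=o((\log n)^{-4\beta/(1-2\beta)})$. The estimates lie in the closed convex hull of $S_n$. Taking $\underline\theta$ constant shows that each point of $\Theta$ is within $\epsilon_n$ of that hull. In particular $\operatorname{diam}S_n\to2$. As in the proof of Theorem 4.2, (4.3) holds, and hence $w(S_n)\le\log n$ eventually.

On the other hand, $\Theta$ contains the ball of radius $d^{-\beta}$ in $\mathbb R^d$. For $\epsilon_n\le d^{-\beta}$ this gives
$$w(S_n)\ge w(\Pi S_n)\ge(d^{-\beta}-\epsilon_n)E\|\Pi\xi\|\ge(d^{-\beta}-\epsilon_n)\sqrt{d/2}.$$
Take $d=\lceil(4\log n)^{2/(1-2\beta)}\rceil$. Eventually $\epsilon_n\le d^{-\beta}/2$, so $w(S_n)\ge\sqrt2\log n$, a contradiction. //

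# CHAPTER 2
# CONSISTENCY AND INCONSISTENCY OF THE FITTED MIXTURES

Lemma 1 shows that the total effect of clipping $p_\theta$ is small once a single observation, depending on $\theta$, is set aside. Lemma 2 controls the clipped processes. Together they give the uniform laws [Proposition 1]. We then prove the necessity of the width condition [Proposition 2 and Theorem 1] and identify the ML rule above the threshold [Theorem 2].

References of the form (1.$k$) and (2.$k$) are to Chapter 1, of which only Sections 1 and 2 are used. Throughout, $S$ is a support set and $\underline\theta\in B^n$.

Let $i(\theta)$ be the first index maximizing $\langle\theta,\xi_i\rangle$, and put
$$b_k=M\sqrt{6\log(en/k)}+2M^2 .$$
The device of bounding order statistics through sums over subsets is standard; compare Mendelson (2016).

**Lemma 1.** There is an event $\mathcal E$ of probability at least $1-1/n$ on which, for all $\theta\in S$ and $T\ge1$,
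$$\sum_{i\ne i(\theta)}|p_\theta-p^T_\theta|(X_i)\le Cn\psi(T)+C(n\Delta)^{3/4},\tag{1}$$
$$n^{-1}\sum_i\big(-\log p_\theta(X_i)-\log T\big)_+\le\frac{2w}{\sqrt n}+n^{-1}\sum_{k=1}^n(b_k-\log T)_+ .\tag{2}$$
The last average is at most $C\psi(T)$, and also at most $\sqrt{12}\,M+2M^2$.

**Proof.** For an index set $J$ of size $k$, each of $\pm k^{-1/2}\sum_{i\in J}\xi_i$ is distributed as $\xi$. By Gaussian concentration, the supremum over $S$ of the corresponding process exceeds $w+M\sqrt{6k\log(en/k)}$ with probability at most $(en/k)^{-3k}$. Let $\mathcal E$ be the event that this happens for no $J$ and neither sign. Its complement has probability at most
$$2\sum_{k=1}^n(en/k)^{-2k}\le2n(en)^{-2}\le1/n .$$

Work on $\mathcal E$ and fix $\theta$. The $k$-th largest of a list of numbers is at most the average of the $k$ largest. By (1.3), the index carrying the $k$-th largest $\langle\theta,\xi_i\rangle$ therefore satisfies
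$$\log p_\theta(X_i)\le w/\sqrt k+b_k .\tag{3}$$
The same bound holds for $-\log p_\theta(X_i)$ at the index carrying the $k$-th smallest. Summing the latter bound proves (2).

For small $c$ we have $\exp\{1+b_k+c(1+b_k)^2\}\le C\sqrt{n/k}$. Consequently
$$\sum_ke^{1+b_k}[1+b_k>\log T]\le Cn\psi(T).\tag{4}$$
This and $n^{-1}\sum_k\log(en/k)\le2$ give the last sentence of the lemma.

To prove (1), use $|p-p^T|\le p\,[p>T]+[p<1/T]$. Rank the indices downward for the first term and upward for the second. By (3) and (4), the ranks $k\ge w^2$ contribute at most $Cn\psi(T)$ in each case. Since $i(\theta)$ is omitted, the other ranks contribute at most $w^2(e^{w/\sqrt2+b_1}+1)$.

Put $L=\log(n\Delta)$, so that $L\ge\max(w,\frac12\log n)$. The last quantity is at most $CL^2\exp(L/\sqrt2+C\sqrt L)$. This is at most $Ce^{3L/4}$, because $1/\sqrt2<3/4$. //

The treatment of $\Upsilon^T$ in the next lemma follows Rakhlin, Panchenko and Mukherjee (2005), who consider mixtures of densities bounded above and below.

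**Lemma 2.** For $T\ge1$, each of
$$\sup_\pi\Big|n^{-1}\sum_ip^T_\pi(X_i)-P_Gp_\pi\Big|,\qquad\sup_\pi|\Upsilon^T(\pi)|,\qquad\sup_\pi|\Xi^T(\pi)|$$
has expectation at most $C\{T^8\Gamma+\psi(T)\}$.

**Proof.** We use the Rademacher averages $\mathcal R$ of Section 2 of the Appendix. Since $n^{-1/2}\sum\varepsilon_i\xi_i$ is distributed as $\xi$ and $E\|\sum\varepsilon_i\theta_i\|\le M\sqrt n$, the two families
$$\big(\log p_\theta(X_i)\big)_i,\qquad\big(\langle\theta-\theta_i,\eta-\theta_i\rangle\big)_i\qquad(\theta,\eta\in S)$$
have $\mathcal R\le C\Gamma$.

The clipped density is a $T$-Lipschitz function of $\log p_\theta$. Contraction and mixing give $\mathcal R\le CT\Gamma$ for $p^T_\pi$, and then $\mathcal R\le CT^2\Gamma$ for $\log p^T_\pi$. Next,
$$\|\tau^T_\pi-\theta_i\|^2=(p^T_\pi)^{-2}\iint\langle\theta-\theta_i,\eta-\theta_i\rangle\,p^T_\theta p^T_\eta\,d\pi(\theta)\,d\pi(\eta).$$
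The integrand is a $CT^2$-Lipschitz function of its three factors, so the double integral has $\mathcal R\le CT^3\Gamma$. The map $(x,y)\mapsto x/y^2$ is $CT^5$-Lipschitz for $|x|\le CT^2$ and $y\ge1/T$. Thus the losses have $\mathcal R\le CT^8\Gamma$.

By symmetrization, each of the three empirical averages has expected uniform deviation at most $CT^8\Gamma$ from its own expectation.

It remains to remove the clipping from those expectations. Put $d_\pi=\int|p_\theta-p^T_\theta|\,d\pi$. The normal tail bound gives $\|d_\pi\|_{L_2(\mu)}\le C\psi(T)$. We have $|p_\pi-p^T_\pi|\le d_\pi$ and $|\log p_\pi-\log p^T_\pi|\le(T+1/p_\pi)d_\pi$. Moreover,
$$\|\tau^T_\pi-\tau_\pi\|=\Big\|\int(\theta-\tau_\pi)(p^T_\theta-p_\theta)\,d\pi\Big\|\Big/p^T_\pi\le2MTd_\pi .\tag{5}$$
By Cauchy–Schwarz and (1.1), the $P_G$-integrals of these three differences are at most $CT\psi(T)$. Decreasing $c$ absorbs the factor $T$, and (1.2) completes the proof. //

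**Proposition 1** [Uniform laws]. If $\Delta\le1$, then
$$E\sup_\pi|\Upsilon(\pi)|+E\sup_\pi|\Xi(\pi)|\le C_\delta\Delta^{1-\delta}.$$

**Proof.** Here $w\le\log n$ and $\Delta\ge n^{-1/2}$, so $\Gamma\le C_\delta\Delta^{1-\delta}$. Take $T=T(\Delta)$. By Lemma 2 and (2.3), it suffices to bound the expectation of
$$\sup_\pi n^{-1}\sum_i\big\{|\log p_\pi-\log p^T_\pi|+\|\tau_\pi-\tau^T_\pi\|\big\}(X_i).\tag{6}$$
The $i$-th summand is at most $2M+2\sup_S|\log p_\theta(X_i)|$, whose $L_2$ norm is at most $C(1+w)$. The complement of $\mathcal E$ therefore contributes at most $C\Gamma$.

Apply Jensen's inequality to the probability $d\nu=p^T_\theta\,d\pi/p^T_\pi$, noting that $d\nu/d\pi\le1$ where $p_\theta<1/T$. This gives
$$\log p^T_\pi-\log p_\pi\le\int\log(p^T_\theta/p_\theta)\,d\nu\le\int(-\log p_\theta-\log T)_+\,d\pi .$$
On $\mathcal E$, by (2), the empirical average of the right side is at most $2\Gamma+C\Delta$.

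In the other direction, $\log p_\pi-\log p^T_\pi\le\log(1+Td_\pi)$. By (5) and the trivial bound $2M$, we also have $\|\tau_\pi-\tau^T_\pi\|\le C\log(1+Td_\pi)$. So it remains to bound $n^{-1}\sum_i\log(1+Td_\pi(X_i))$ on $\mathcal E$.

Let $a_i=\pi\{\theta:i(\theta)=i\}$ and $Y_i=1+\bar p(X_i)$. Then $\sum a_i=1$, and by (1),
$$d_\pi(X_i)\le a_iY_i+e_i,\qquad e_i\ge0,\qquad n^{-1}\sum_ie_i\le C\Delta .$$
The inequality $\log(1+x+y)\le C_\delta x^{1-\delta}+y$ and Hölder's inequality give
$$n^{-1}\sum_i\log(1+Td_\pi(X_i))\le C_\delta\Big(\frac Tn\Big)^{1-\delta}\Big(n^{-1}\sum_iY_i^{(1-\delta)/\delta}\Big)^{\delta}+CT\Delta .$$
The right side is free of $\pi$. By (1.4) its expectation is at most $C_\delta(Te^w/n)^{1-\delta}+CT\Delta$. Now apply (2.3). //

We turn to necessity. The next proposition says that, at or above the threshold, the fitted prior can concentrate at the true point only if the maximal likelihood ratio of one observation is asymptotically nonrandom.

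**Proposition 2.** Let $0\in S_n$, $\underline\theta=\underline0$ and $\lambda_n:=e^{w(S_n)}/n\to\lambda\in(0,\infty]$. If $\int\|\theta\|^2d\hat\omega\to0$ in probability, then $\log\bar p-c_n\to0$ in $\mu$-probability for some constants $c_n$.

**Proof.** Call a random set $I\subset\{1,\dots,n\}$ *large* if $|I|/n\to1$ in probability. We use repeatedly a consequence of Markov's inequality. If $Z_i\ge0$ and $n^{-1}\sum_{i\in I}(Z_i\wedge1)=o_P(1)$ for a large $I$, then $\max Z_i=o_P(1)$ over a large subset of $I$. All $o_P$ terms below are uniform over the indices in $I$.

Choose numbers $\eta_n\downarrow0$ such that $U=\{\theta\in S_n:\|\theta\|\le\eta_n\}$ has $\hat\omega(U)\to1$ in probability. Put
$$u=e^{w(U)}/n,\qquad a=1+u,\qquad\bar p_U=\sup_Up_\theta,$$
$$q_i=p_{\hat\omega}(X_i),\qquad q'_i=\int_Up_\theta(X_i)\,d\hat\omega .$$
Note that $a\le1+\lambda_n$. Since the radius of $U$ tends to zero, Gaussian concentration gives
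$$\bar p_U/(nu)\to1\quad\text{in }\mu\text{-probability}.\tag{7}$$
Integrating (2.1) over the complement of $U$ gives $n^{-1}\sum(1-q'_i/q_i)=o_P(1)$. Hence there is a large $I$ on which
$$q_i=(1+o_P(1))\,q'_i,\qquad\bar p_U(X_i)=(1+o_P(1))\,nu.\tag{8}$$

*Step 1: the average fitted density.* Apply Lemmas 1 and 2 to $U$ with $T=\log n$, noting that $P_Gp_\theta=1$. If $w(U)\le n^{1/4}$, Lemma 2 gives $\sup_Un^{-1}\sum p^T_\theta(X_i)\le1+o_P(1)$. Otherwise this supremum is at most $T=o(a)$. In either case (1) gives
$$\sup_{\theta\in U}n^{-1}\sum_{i\ne i(\theta)}p_\theta(X_i)\le1+o_P(a).$$
If $i(\theta)\in I$, its term adds at most $(1+o_P(1))u$. Integrating over $U$ and using (8), we get
$$n^{-1}\sum_{i\in I}q_i\le(1+o_P(1))\,a.\tag{9}$$

Our aim is to show that, with $w=w(S_n)$,
$$e^{-w}(\bar p-\bar p_U)(X_i)=o_P(1)\quad\text{on a large set}.\tag{10}$$

*Step 2: the case $\lambda=\infty$.* By (2.2), (8) and (9),
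$$n^{-1}\sum_{i\in I}\frac{(\bar p-\bar p_U)(X_i)}n\le(1+o_P(1))a-(1-o_P(1))u=1+o_P(a).$$
The summands are nonnegative, so division by $\lambda_n$ proves (10).

*Step 3: the case $\lambda<\infty$.* Now $a$ is bounded and $w=O(\log n)$. We first show that most of the $q_i$ are close to $a$.

Let $\zeta_j$ maximize $p_\theta(X_j)$ over $U$, and let $\pi^*$ be the empirical distribution of $\zeta_1,\dots,\zeta_n$. For $i\in I$,
$$p_{\pi^*}(X_i)\ge u-o_P(1)+1-n^{-1}-n^{-1}\sum_j(1-p_{\zeta_j}(X_i))_+ .$$
Use $(1-p)_+\le(-\log p)_+$ and apply (2) to $U$, with $T=1$ and with $\eta_n$ in place of $M$. This shows that the average over $i$ of the last term is $o_P(1)$. After shrinking $I$ to a smaller large set, we have $p_{\pi^*}(X_i)\ge a-o_P(1)$ on $I$.

Integrating (2.1) against $\pi^*$ now gives $n^{-1}\sum_Ia/q_i\le1+o_P(1)$. Together with (9), this yields
$$n^{-1}\sum_{i\in I}\Big(\frac{q_i}a+\frac a{q_i}-2\Big)=o_P(1).$$
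The summands are nonnegative. Shrinking $I$ again, we obtain $q_i=a+o_P(1)$ on $I$.

For fixed $T$, all $\theta\in S_n$ and all $j$,
$$n^{-1}\sum_{i\in I\setminus\{j\}}p_\theta(X_i)\ge n^{-1}\sum_{i=1}^np^T_\theta(X_i)-\frac1T-\frac{T(n-|I|+1)}n .$$
Apply Lemma 2 to $S_n$, and let first $n$ and then $T$ tend to infinity. The left side is thus at least $1-o_P(1)$, uniformly in $\theta$ and $j$.

For $j\in I$, apply (2.1) at a maximizer of $p_\theta(X_j)$ over $S_n$, keeping only the indices in $I$. This gives
$$\bar p(X_j)/n+1-o_P(1)\le a+o_P(1).$$
Thus $\bar p(X_j)/n\le u+o_P(1)$ on $I$. Since $\lambda>0$, (10) follows from (8).

*Step 4: conclusion.* Each $X_i$ has law $\mu$, so (10) implies that $e^{-w}(\bar p-\bar p_U)\to0$ in $\mu$-probability. By (1.4), $e^w/\bar p$ is bounded in probability. Hence $\bar p_U/\bar p\to1$, and (7) gives the assertion with $c_n=w(U)$. //

**Theorem 1** [Necessity of the width condition]. Let $S_n$ be support sets with $\liminf\operatorname{diam}S_n>0$. If $\sup_{\theta\in S_n}E_\theta\|m(\hat\omega)-\theta\|\to0$, then $\log n-w(S_n)\to\infty$.

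**Proof.** Otherwise, pass to a subsequence along which $e^{w(S_n)}/n\to\lambda\in(0,\infty]$. Let $v_n,v'_n\in S_n$ realize the diameter. For $\theta\in S_n$, expanding $\|\theta-v'_n\|^2\le\|v_n-v'_n\|^2$ gives
$$\|\theta-v_n\|^2\le2\langle\theta-v_n,v'_n-v_n\rangle .$$
Hence $\int\|\theta-v_n\|^2d\hat\omega\le4M\|m(\hat\omega)-v_n\|$. This tends to zero in probability when all the parameters equal $v_n$.

Translate the parameters and observations by $-v_n$. This replaces $p_\theta$ by $p_\theta/p_{v_n}$, carries maximizers to maximizers and preserves the width. Proposition 2, with $2M$ in place of $M$, shows that
$$\log(\bar p/p_{v_n})-c_n\to0$$
in $P_{v_n}$-probability. The convergence also holds in $\mu$-probability, because $\mu(A)^2\le e^{M^2}P_{v_n}(A)$.

The same argument applies to $v'_n$. Subtracting the two conclusions, we find that $\langle v'_n-v_n,\xi\rangle$ differs from a constant by $o_P(1)$. But it is normal with variance bounded away from zero, a contradiction. //

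On a convex set we can say what the ML rule does above the threshold: it stops pooling the components. The continuous isonormal process is almost surely affine on a convex support set. So $p_\theta(x)$ has a unique maximizer $t^*(x)\in S$, the component ML estimate, and
$$p_\theta/\bar p\le\exp(-\|\theta-t^*\|^2/2).\tag{11}$$

**Theorem 2** [Collapse to the component estimate]. If $S$ is convex and $\lambda:=e^w/n\ge1$, then
$$n^{-1}\sum_iE\|\hat t_i-t^*(X_i)\|^2\le C(\lambda^{-1/8}+n^{-1}).$$

**Proof.** Let $I=\{i:\bar p(X_i)\ge e^w\lambda^{-1/8}\}$ and $f=1-|I|/n$. By (1.4), $Ef\le C\lambda^{-1/8}$. Put $s_i(\theta)=[i\in I]\,p_\theta(X_i)/\bar p(X_i)$, which lies in $[0,1]$.

On $\mathcal E$, (1) with $T=1$ gives $\sum_{i\ne i(\theta)}p_\theta(X_i)\le Ce^w\lambda^{-1/4}$. Therefore
$$\sum_{i\ne i(\theta)}s_i(\theta)\le\gamma:=C\lambda^{-1/8}.$$
By (2.2), $\int s_i\,d\hat\omega\ge1/n$ for $i\in I$. Summing over $I$ gives $\int(1-s_{i(\theta)}(\theta))\,d\hat\omega\le\gamma+f$.

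Again by (2.2), for $i\in I$ the posterior $\hat\omega_i$ given $X_i$ has $\hat\omega$-density at most $ns_i$. Hence
$$n^{-1}\sum_{i\in I}\int(1-s_i)\,d\hat\omega_i\le\int\sum_is_i(1-s_i)\,d\hat\omega\le2\gamma+f .$$
By (11) and Jensen's inequality, $\|\hat t_i-t^*(X_i)\|^2\le C\int(1-s_i)\,d\hat\omega_i$ for $i\in I$. For the other indices, and off $\mathcal E$, use the bound $4M^2$. //

# CHAPTER 3
# THE EMPIRICAL BAYES ESTIMATION

The compound ML rule uses $X_i$ both to fit the prior and to estimate $\theta_i$. This chapter shows that separating the two uses does not move the threshold.

Let the $\theta_i$ be independent with an unknown law $\omega$ concentrated on $\Theta_n$. Compute $\hat\omega$ from $X_1,\dots,X_n$, and estimate $\theta_{n+1}$ by $\tau_{\hat\omega}(X_{n+1})$. With $E$ now averaging over the parameters as well, the risk exceeds $r(\omega)$ by $E\rho(\omega,\hat\omega)$.

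**Theorem 1.** Under the hypotheses of Theorem 4.2 of Chapter 1, $\sup_\omega E\rho(\omega,\hat\omega)\to0$ if and only if $\log n-w(S_n)\to\infty$.

**Proof.** As in Chapter 3 of Majumdar (1992), a variance calculation gives
$$(E\|P_G-P_\omega\|)^2\le E\mu(p_G-p_\omega)^2\le e^{M^2}/n .$$
Under the width condition, part (c) of the main result therefore gives $\sup_\omega E\|P_{\hat\omega}-P_\omega\|\to0$. Lemma 3.1 of Chapter 1 proves sufficiency.

For necessity, let $\omega$ be the point mass at $\theta\in S_n$. Since $m(\pi)=P_\pi\tau_\pi$, Cauchy–Schwarz gives
$$\|m(\pi)-\theta\|^2\le\mu(p_\pi^2/p_\theta)\,P_\theta\|\tau_\pi-\theta\|^2\le C\rho(\omega,\pi).$$
Take $\pi=\hat\omega$ and apply Theorem 1 of Chapter 2. //

# APPENDIX

## 1. On Gaussian suprema.

Let $Y$ be the supremum of a continuous centered Gaussian process on a compact metric space, with variances at most $M^2$. Then $EY<\infty$, and each of $P(Y-EY>t)$ and $P(EY-Y>t)$ is at most $e^{-t^2/(2M^2)}$ for $t>0$ [Boucheron, Lugosi and Massart (2013), Theorem 5.8].

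## 2. On Rademacher averages.

Let $F$ be a family of arrays $(f_i(X_i))_{i\le n}$, and let the $\varepsilon_i$ be independent random signs. Put $\mathcal R(F)=E\sup_Fn^{-1}\sum\varepsilon_if_i(X_i)$. Our families are continuously indexed by compact metric spaces, so the suprema may be taken over countable subfamilies. We use three facts.

*Mixing.* Adjoining mixtures of members of $F$ does not change $\mathcal R(F)$.

*Symmetrization.* If all $|f_i|\le A$, then
$$E\sup_F\Big|n^{-1}\sum_i(f_i-Ef_i)\Big|\le4\mathcal R(F)+A/\sqrt n .$$
To see this, subtract one fixed member of $F$ and apply the one-sided symmetrization inequality with each sign.

*Contraction* [Maurer (2016)]. Let $\phi$ be a real $L$-Lipschitz function on a subset of $\mathbb R^k$ containing the relevant values. The family of arrays $(\phi(f^1_i,\dots,f^k_i))_i$, with $f^j\in F_j$, has $\mathcal R\le\sqrt2\,L\sum_j\mathcal R(F_j)$.
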